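# Every $m\times N$ Matrix with $m\le N^{1-\delta}$ Embeds a Large Data Set in a Linear Number of Operations

Claude

*Autonomous unpublished manuscript*

## Abstract

Fast Johnson-Lindenstrauss embeddings are usually built from structured matrices and spend about $N\log N$ operations on a point of $\mathbb R^N$. We show that large data sets need neither the structure nor the logarithm. For every fixed $\delta>0$, an arbitrary $m\times N$ matrix with $m\le N^{1-\delta}$ can be applied exactly to $p\ge N^{C(\delta)}$ points with $\mathcal O(pN)$ arithmetic operations, which is the size of the input. From this we derive an embedding of dimension $\mathcal O(\epsilon^{-2}\log\frac p\eta)$ that transforms each single point with $\mathcal O(N)$ operations, provided that $\epsilon^{-2}\log\frac p\eta\le N^{1-\delta}$ and the failure probability $\eta$ is at least $1/N$. Operations are counted in non-uniform linear circuits, and the constants in the operation counts depend on $\delta$.

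## Introduction – The Cost of an Embedding

Dimension reduction is a preprocessing step, so ideally it should cost no more than reading the data. We study when this is possible, using the terminology of Bamberger and Krahmer [6].

**Definition (JLE).** A random matrix $A\in\mathbb R^{m\times N}$ is a $(p,\epsilon,\eta)$-JLE if, for each set $E\subseteq\mathbb R^N$ of $p$ points,
$$\mathbb P\Big(\big|\|Ax\|_2^2-\|x\|_2^2\big|\le\epsilon\|x\|_2^2\ \text{ for all }x\in E\Big)\ge1-\eta .$$

We measure cost in linear circuits. An *operation* forms $\alpha u+\beta v$ from two available values $u,v$, with real coefficients that do not depend on the data points. Copying and re-indexing belong to the wiring, which is fixed in advance.

We use two standard facts (see [7]).

- **Transposition.** A circuit with $s$ operations, $a$ inputs and $b$ outputs yields a circuit for the transposed map with $\mathcal O(s+a+b)$ operations.
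- **Yates's method.** A Kronecker product of $k$ matrices of bounded format can be applied one factor at a time. This takes $\mathcal O(k)$ operations per entry of the largest array that occurs.

We write $[n]=\{1,\dots,n\}$.

## Goals for Linear-Time JLEs

The dimension $\Theta(\epsilon^{-2}\log p)$ is optimal unless $\epsilon$ is very small [14]. For dimensions up to $N^{1-\delta}$, with $\delta>0$ fixed, we reach two goals.

1. **All points together, with any matrix:** $\mathcal O(pN)$ operations once $p\ge N^{C(\delta)}$ (Result 1).
2. **A single point, with a suitable JLE of optimal dimension:** $\mathcal O(N)$ operations, for $\eta\ge1/N$ (Result 2).

The first is the main result, and the second is deduced from it. For fixed $\epsilon$ and $\eta$, Bamberger and Krahmer [6] left open whether a JLE of optimal dimension can be fast on a single point when $p=\exp(\Theta(N^r))$ and $\frac12<r\le1$. Result 2 gives a positive answer for every $r<1$.

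## Existing Constructions and Algorithms

The table lists JLEs of optimal dimension, for fixed $\epsilon,\eta,\delta$.

| Construction | Operations per point | Range | Mode |
|---|---|---|---|
| Ailon, Liberty [2] | $\mathcal O(N\log m)$ | $m\le N^{1/2-\delta}$ | single point |
| Liberty, Ailon, Singer [16] | $\mathcal O(N)$ | $m\le N^{1/2-\delta}$, well-spread points only | single point |
| Jain et al. [12] | $\mathcal O(N\log N)$ | $m\le N^{1/2}/(\log N)^{\mathcal O(1)}$ | single point |
| Bamberger, Krahmer [6] | $\mathcal O(N\log m)$ | $m\le N^{1-\delta}$ | all points |
| Result 1, any matrix | $\mathcal O(N)$ | $m\le N^{1-\delta}$, $p\ge N^{C(\delta)}$ | all points |
| Result 2 | $\mathcal O(N)$ | $m\le N^{1-\delta}$ | single point |

The construction in [6] applies a subsampled Hadamard matrix and then a dense matrix, the latter by the algorithms of Lotti and Romani [17]. Section 5 of [6] asks whether the Hadamard step could be dropped and considers this unlikely. Result 1 shows that it can be dropped. For comparison, the recent Fourier algorithm of [20] takes $\mathcal O(N(\log N)^{1-10^{-13}})$ operations.

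For arbitrary matrices, Coppersmith [9] obtained $N(\log N)^{\mathcal O(1)}$ operations per point for $m\le N^{0.17}$ and $p\ge N$. The method behind the bound $\omega\le9/4$ [19] gives $N^{1+o(1)}$ operations per point for $m\le N^{1-\delta}$ and $p\ge N^{1/\delta}$ [5, Theorem 1.2]. The subpolynomial factor is studied in [18] for the rank of thin products, a measure that ignores additions. We remove this factor from the total operation count, at the price of a larger exponent $C(\delta)$.

Several of our ideas have precedents.

- Lemma 1 is in the tradition of Pan's aggregation [21] and Schönhage's identity [22].
- Lemma 2 splits a tensor power into a part with few terms per output and a part of small total size. Splittings of this kind underlie the work of Alman and Williams [4] and of Alman and Vassilevska Williams [3].
- The halving recursion in Lemma 3 resembles that of Spielman's codes [23]. Cao [8] combines large girth with a contracting recursion in network coding.

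## A New Algorithm for Rectangular Products I – The Identity

By transposition, it suffices to treat tall matrices. A *product* will mean a linear form in $A$ times a linear form in $Y$. A bilinear map has *rank* at most $r$ if all its coordinates are linear combinations of the same $r$ products.

**Lemma 1 (One product per output).** Let $\nu\ge q\ge1$. For some $M$, the multiplication map $T(A,Y)=AY$ on $\mathbb R^{\nu\times q}\times\mathbb R^{q\times M}$ splits as $T=T_0+T_1$, where each coordinate of $T_0$ is a single product and $T_1$ has rank at most $7\sqrt{q/\nu}\cdot\nu M$.

*Proof.* Let $K=\lceil\sqrt{\nu q}\,\rceil\le\nu$ and $M=K(\nu q)^{K-1}$. Index the columns of $Y$ by triples $(a,w_{-a},u_{-a})$. Here $a\in[K]$, $w\in[\nu]^K$, $u\in[q]^K$, and the subscript $-a$ omits position $a$. Let $y_a(w,u)$ be the entry of this column in row $u_a$. It does not depend on $w_a$. The entries of $AY$ are
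$$z_a(w,u_{-a})=\sum_{u_a}A_{w_a,u_a}\,y_a(w,u).$$

We also allow the letter $0$ in $w$. Put $A_{0,j}=0$, keep $y_a$ independent of $w_a$, and put $y_a(w,u)=0$ if $w_b=0$ for some $b\ne a$. Define
$$F=\sum_{c}A_{w_c,u_c},\qquad F_a=\sum_{c\ne a}A_{w_c,u_c},\qquad G=\sum_b y_b(w,u).$$
Since $F_a$ does not depend on $u_a$,
$$C_a(w,u_{-a}):=\sum_{u_a}FG-F_a\sum_{u_a}G=\sum_b\sum_{u_a}A_{w_a,u_a}\,y_b(w,u).$$

Let $w\in[\nu]^K$, and let $w^S$ be $w$ with the positions in $S$ set to $0$. Then
$$z_a(w,u_{-a})=\sum_{S\subseteq[K]\setminus\{a\}}(-1)^{|S|}\,C_a(w^S,u_{-a}).$$
Indeed, the summand of $C_a$ with $b\neq a$ does not depend on $w_b$, so it cancels. The summand with $b=a$ vanishes unless $S=\emptyset$.

Let $T_0$ consist of the products $-F_a\sum_{u_a}G$ for $S=\emptyset$. The remaining terms use at most $(\nu+1)^Kq^K$ products $FG$, and at most $K((\nu+1)^K-\nu^K)q^{K-1}$ products $F_a\sum_{u_a}G$ at words containing a $0$. After division by $\nu M=K\nu^Kq^{K-1}$, their number is at most
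$$e\,\frac qK+(e^{K/\nu}-1)\le e\sqrt{q/\nu}+(e-1)\frac K\nu\le7\sqrt{q/\nu}.\qquad\square$$

Each coordinate of $T_1=T-T_0$ is also a sum of $q+1$ products. We will use both descriptions of $T_1$.

**Parameters.** Fix $\delta\in(0,1)$. From now on, constants may depend on $\delta$. Let
$$D=\max\{4,\lceil2/\delta\rceil\},\qquad\theta=\frac1{4D},\qquad\nu=q^{1+1/D},\qquad\rho=7\sqrt{q/\nu},$$
where $q$ is a $D$-th power so large that
$$\rho\le\theta/16\qquad\text{and}\qquad2(q+1)^\theta\le q^{1/(2D)}.\tag{1}$$
Take $M$ from Lemma 1 and put $\Omega=[\nu]\times[M]$.

Let $d_*\ge2D$ be a constant, to be fixed before Lemma 4. Given an integer $L>d_*$, define $d_0<\dots<d_J=L$ by $d_{j-1}=\lceil d_j/D\rceil$, stopping at the first value $d_0\le d_*$. Put $k_j=d_j-\lceil d_j/D\rceil$. Then $J=\mathcal O(\log L)$ and
$$2^jd_*/D\le d_j\le D^jd_*,\qquad k_j\ge d_j/2,\qquad k_{j-1}\ge k_j/(2D).\tag{2}$$
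Finally, let $\gamma_j=\theta/(8j^2)$ and $\theta_j=\theta/4+\gamma_1+\dots+\gamma_j$. Thus $\theta/4\le\theta_j\le\theta/2$.

**Heavy arrays.** Write $T_1$ as a sum of at most $\rho|\Omega|$ terms, each a product times a vector of $\mathbb R^\Omega$. Choose a basis $(e_\omega)_{\omega\in\Omega}$ of $\mathbb R^\Omega$ in which at most $\rho|\Omega|$ elements span these vectors. Call the indices of those elements *marked* letters.

For $S\subseteq[L]$, the *$S$-expansion* of an array $f\in\mathbb R^{\Omega^L}$ is its list of coefficients in the tensor basis that uses $(e_\omega)$ at the positions in $S$ and the standard basis elsewhere. For $|S|=d_j$, we call $f$ *$j$-heavy on $S$* if its $S$-expansion is supported on words with at least $\theta_jd_j$ marked letters in $S$.

A heavy array is stored by listing the coefficients of these words only. By Markov's inequality and (1), they form a fraction at most
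$$2^{-\theta d_j/4}(1+\rho)^{d_j}\le e^{-\theta d_j/10}\tag{3}$$
of all words. An array stored in the standard basis is called *explicit*.

**Lemma 2 (Reduction to heavy arrays).** Let $A\in\mathbb R^{\nu^L\times q^{k_J}}$. From $Y\in\mathbb R^{q^{k_J}\times M^L}$, one can compute with $\mathcal O(|\Omega|^L)$ operations an explicit array $f_0$ and arrays $f_1,\dots,f_J$ such that $f_j$ is $j$-heavy on $[d_j]$ and
$$AY=f_0+f_1+\dots+f_J .$$

*Proof.* Call a multiplication of formats $\nu^{d_j}\times q^{k_j}$ and $q^{k_j}\times M^{d_j}$ a *problem of level $j$*. Its output is indexed by $\Omega^{d_j}$. Consider such a problem with $j\ge1$, and write $d=d_j$, $d'=d_{j-1}$ and $k=k_j=d-d'$.

Cut the first matrix into $\nu^{d'}$ row blocks $A_\kappa$ and the second into $M^{d'}$ column blocks $Y_\beta$. The pair $(\kappa,\beta)$ occupies the first $d'$ output positions. We have
$$A_\kappa Y_\beta=T^{\otimes k}(A_\kappa,Y_\beta)=\sum_{I\subseteq[k]}T_I(A_\kappa,Y_\beta),$$
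where $T_I$ has the factor $T_1$ at the positions in $I$ and $T_0$ elsewhere.

*Sets with $|I|\le\theta k$.* Each coordinate of $T_I$ is a sum of $(q+1)^{|I|}$ products. So these sets contribute
$$\sum_{l=1}^t\varphi_{\omega,l}(A_\kappa)\,\psi_{\omega,l}(Y_\beta)$$
at $\omega\in\Omega^k$, for linear forms $\varphi_{\omega,l},\psi_{\omega,l}$. By (1) and (2),
$$t=\sum_{|I|\le\theta k}(q+1)^{|I|}\le2^k(q+1)^{\theta k}\le q^{k_{j-1}}.$$
For fixed $\omega$ and varying $(\kappa,\beta)$, this is a problem of level $j-1$.

For each $I$, the forms $\psi$ are the rows of a Kronecker product whose factors have at least as many rows as columns. Yates's method therefore computes all the values $\psi_{\omega,l}(Y_\beta)$ with
$$\mathcal O(kt\,|\Omega|^kM^{d'})=\mathcal O\big(d\,(q/\nu)^{d'}\big)\,|\Omega|^d$$
operations.

*Sets with $|I|>\theta k$.* Here we use the rank decomposition of $T_1$. For each $I,\kappa,\beta$, evaluate the forms in $Y_\beta$, multiply by the forms in $A_\kappa$, and express the result in the basis $(e_\omega)$ at all $k$ positions.

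In Yates's method, every position in $I$ has length at most $\rho|\Omega|$ throughout, because the input length $qM$ also satisfies this bound. The other positions have length at most $|\Omega|$. Afterwards, change to the basis $(e_\omega)$ at the first $d'$ positions as well. The total cost is $\mathcal O(d)\,|\Omega|^d$ times
$$\sum_{i>\theta k}\binom ki\rho^i\le2^{-\theta k}(1+2\rho)^k\le e^{-\theta k/2}.$$
All words that occur have more than $\theta k\ge\theta_jd$ marked letters. The sum of these contributions is thus $j$-heavy.

Apply this step for $j=J,\dots,1$. There are $|\Omega|^{L-d_j}$ problems of level $j$, and their heavy parts together form $f_j$. Level $j$ costs $\mathcal O(d_je^{-cd_j})|\Omega|^L$ operations for a constant $c>0$, and these costs sum to $\mathcal O(|\Omega|^L)$. The problems of level $0$ have bounded size. Solving them directly gives $f_0$. $\square$

## A New Algorithm for Rectangular Products II – The Additions

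It remains to add up the heavy arrays. Even one addition per array and entry would cost a factor $J$. The next lemma avoids such a factor for arrays that are constant in many directions.

**Lemma 3 (Many summands at constant cost).** There is an absolute constant $c$ with the following property. Let $B_1,\dots,B_t$ be disjoint sets with $|B_i|=11i^4$, and let $X$ be a finite set with $|X|\ge2^{(2t)^c}$. Let $g_1,\dots,g_t$ be arrays on $\{0,1\}^{B_1\cup\dots\cup B_t}\times X$, where $g_i$ does not depend on the bits in $B_i$ and is stored without them. Then $g_1+\dots+g_t$ can be computed with at most $c$ operations per entry.

*Proof.* Let $h=\lceil\log_2t\rceil+1$. In this proof, a *word* is a string over $\{1,2,3\}$ of length at most $h$ without equal adjacent letters. The empty word $\emptyset$ is included.

*A group.* The free product of three cyclic groups $H_1,H_2,H_3$ of order $12$ has a finitely generated free subgroup of finite index. Hence it embeds in some $GL_a(\mathbb Z)$. Products of at most $h$ elements of the $H_v$ have entries of size $2^{\mathcal O(h)}$, so distinct ones stay distinct modulo a suitable integer of size $2^{\mathcal O(h)}$. Let $\Gamma$ be the image of the group modulo this integer, and let $n=|\Gamma|=2^{\mathcal O(h)}$.

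For $x\in\Gamma$ and a word $\alpha=v_1\cdots v_\ell$, put
$$\mathcal N(x,\alpha)=xH_{v_1}^*\cdots H_{v_\ell}^*,\qquad H_v^*=H_v\setminus\{1\}.$$
For fixed $x$, these sets are pairwise disjoint and have sizes $11^{|\alpha|}$. Moreover,
$$\mathcal N(x',\alpha)\subseteq\mathcal N(x,v\alpha)\qquad\text{for }x'\in xH_v^*.\tag{4}$$

*Tasks.* A *task* asks for the sum of arrays $g_\alpha$ on $\{0,1\}^\Gamma$, one for each word $\alpha$. Each $g_\alpha$ is independent of a given set of $11^{|\alpha|}$ bits and is stored without them, and these sets are disjoint.

If the words are ordered by length, the $i$-th has length at most $\lceil\log_2i\rceil$, and $11^{\lceil\log_2i\rceil}\le11i^4$. So our problem splits into tasks as follows. Assign $g_i$ to the $i$-th word and take the required bits from $B_i$. Assign zero arrays to the other words. Absorb the unused bits into $X$, and supply the missing bits by grouping elements of $X$.

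For large $c$ we have $|X|\ge2^n\cdot n2^h$. After padding by a factor of at most $2$, we may therefore assume that the number of tasks is a multiple of $n2^h$.

*Halving.* We reduce $n$ tasks to $n/2$ tasks with $\mathcal O(n2^n)$ operations. Index the tasks by $x\in\Gamma$. Relabel the bits of task $x$ so that its array $g_{x,\alpha}$ is independent of the bits in $\mathcal N(x,\alpha)$.

For $\ell=h,\dots,1$, do the following. For every $x$ and every word $v\alpha$ of length $\ell$, subtract $g_{x,v\alpha}$ from $g_{x',\alpha}$ for all $x'\in xH_v^*$. By (4), this preserves the independence properties. The number of operations is at most
$$n2^n\sum_{\ell\ge1}3\cdot2^{\ell-1}\cdot11\cdot2^{-11^{\ell-1}}=\mathcal O(n2^n).$$

An array is never changed after it has been subtracted from others. Using the final arrays, define for each left coset $Q$ of $H_v$
$$W_Q=\sum_{x\in Q}\sum_\alpha g_{x,v\alpha}.$$
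The original sum of task $x$ then equals
$$g_{x,\emptyset}+W_{xH_1}+W_{xH_2}+W_{xH_3}.$$
Indeed, $W_{xH_v}$ consists of the arrays of task $x$ whose word starts with $v$, together with everything that was subtracted from task $x$ through this coset.

Fix two distinct elements $x_1,x_2\in Q$. By (4), $g_{x,v\alpha}$ is independent of the bits in $\mathcal N(x_1,\alpha)$ if $x\ne x_1$, and of those in $\mathcal N(x_2,\alpha)$ if $x=x_1$. After adding, for each $\alpha$, the arrays with $x\ne x_1$, we have written $W_Q$ as the sum of the results of two tasks. These additions again cost $\mathcal O(n2^n)$ in total. There are $3n/12$ cosets, hence $n/2$ new tasks.

Perform $h$ rounds of halving. Their costs form a geometric series. A fraction $2^{-h}$ of the tasks remains, and each of them is solved directly with at most $3\cdot2^h$ additions per entry. $\square$

To bring heavy arrays into this form, we need a family of sampling sets. For $1\le j\le J$, put
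$$\sigma_j=\lceil D/\gamma_j^2\rceil,\qquad b_j=11(j\sigma_j)^4,\qquad R_j=\big(\{0,1\}^{b_j}\big)^{\sigma_j}.$$
An element of $R_j$ thus consists of $\sigma_j$ *blocks* of bits. The quantity $\gamma_j^{-2}\log|R_j|$ is bounded by a polynomial in $j$ that does not involve $d_*$. By (2), we can now fix $d_*$ so large that $\log|R_j|\le\gamma_j^2d_{j-1}$ for all $j$.

**Lemma 4 (Sampling sets).** There are sets $U_j(r)\subseteq[d_j]$ of size $d_{j-1}$, one for each $r\in R_j$, with the following property. For every $Z\subseteq[d_j]$ with $|Z|\ge\theta_jd_j$, at most $\sigma_j$ indices $r$ satisfy $|Z\cap U_j(r)|<\theta_{j-1}d_{j-1}$. We call these indices *exceptional* for $Z$.

*Proof.* Choose the sets independently and uniformly. By Hoeffding's inequality for sampling without replacement [11], a given $r$ is exceptional for a given $Z$ with probability at most $e^{-2\gamma_j^2d_{j-1}}$. The probability that some $Z$ has $\sigma_j$ exceptional indices is at most
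$$2^{d_j}\big(|R_j|\,e^{-2\gamma_j^2d_{j-1}}\big)^{\sigma_j}\le2^{d_j}e^{-Dd_{j-1}}<1.\qquad\square$$

**Lemma 5 (Adding heavy arrays).** There is a number $P\le\exp((J+1)^{\mathcal O(1)})$ such that $P$ sums $f_0+\dots+f_J$, each given as in Lemma 2, can be made explicit with $\mathcal O(P|\Omega|^L)$ operations.

*Proof.* Let $t=\sigma_1+\dots+\sigma_J$. Index the $P$ instances by $r=(r_1,\dots,r_J)\in R_1\times\dots\times R_J$ and by one more index with $\lceil2^{(2t)^c}\rceil$ values. The last index only serves to make the set $X$ in Lemma 3 large, and we suppress it. Costs below are given per entry, that is, divided by $P|\Omega|^L$.

Put $S_J(r)=[L]$. Let $S_{j-1}(r)$ be the image of $U_j(r_j)$ under the increasing bijection $[d_j]\to S_j(r)$. Then $S_j(r)$ depends only on $r_{j+1},\dots,r_J$. In instance $r$, permute the $L$ positions so that $[d_j]$ is mapped onto $S_j(r)$ for every $j$. This is a re-indexing, and it is undone at the end. Now $f_j$ is $j$-heavy on $S_j(r)$.

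We eliminate $f_J,\dots,f_1$ in this order. For each $j$, start with zero arrays $g_{j,1},\dots,g_{j,\sigma_j}$, indexed by instances and words. The array $g_{j,i}$ will not depend on block $i$ of $r_j$.

*Step 1: remove the exceptional coefficients.* Fix all indices other than $r_j$. This fixes $S=S_j(r)$. Also fix a word with at least $\theta_jd_j$ marked letters in $S$. Its coefficient in the $S$-expansion of $f_j$ is a function $a(r_j)$. Its marked positions in $S$, transported to $[d_j]$, have at most $\sigma_j$ exceptional indices.

For an exceptional index $r^*$, consider the $\sigma_j$ *lines* through $r^*$ obtained by varying a single block. They meet only in $r^*$. So one of them, say that of block $i$, contains no other exceptional index. Subtract the constant $a(r^*)$ from $a$ along this line, and add it to $g_{j,i}$ along the same line.

After doing this for every $r^*$, the function $a$ vanishes at all exceptional indices, and the total sum is unchanged. This takes $\mathcal O(\sigma_j2^{b_j})=\mathcal O(|R_j|)$ operations for each function $a$. By (3), Step 1 costs $\mathcal O(e^{-\theta d_j/10})$ per entry.

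*Step 2: pass to the smaller set.* In instance $r$, every remaining word of $f_j$ has at least $\theta_{j-1}d_{j-1}$ marked letters in $S_{j-1}(r)$. Change to the standard basis at the positions in $S_j(r)\setminus S_{j-1}(r)$. This does not touch the letters in $S_{j-1}(r)$, so by (3) it costs $\mathcal O(d_je^{-\theta d_{j-1}/10})$ per entry.

The result is $(j-1)$-heavy on $S_{j-1}(r)$, and we add it to $f_{j-1}$. For $j=1$ we first make it explicit, which costs $\mathcal O(d_0)=\mathcal O(1)$ per entry.

*Step 3: make the arrays $g_{j,i}$ explicit.* The set $S_j(r)$ does not depend on $r_j$. Hence $g_{j,i}$ stays independent of block $i$ under the change of basis and can be stored without that block. This step costs $\mathcal O(\sigma_jd_j2^{-b_j})$ per entry.

By (2), the costs of the three steps sum to $\mathcal O(1)$ over all $j$. We are left with $f_0+\sum_{j,i}g_{j,i}$. List the $g_{j,i}$ by increasing $j$. Then $g_{j,i}$ has number at most $j\sigma_j$ in the list, and it is independent of its own block of $11(j\sigma_j)^4$ bits. Lemma 3, with surplus bits absorbed into $X$, computes their sum with $\mathcal O(1)$ operations per entry. $\square$

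**Result 1 (Any matrix, all points together).** For every $\delta\in(0,1)$ there is a constant $C$ such that the following holds. If $m\le N^{1-\delta}$ and $p\ge N^C$, then every $A\in\mathbb R^{m\times N}$ can be applied to $p$ vectors with at most $CpN$ operations. The wiring depends only on $\delta,m,N,p$, and the bound includes the computation of the coefficients from $A$.

*Proof.* Bounded $N$ is trivial, so let $L=\lfloor\log_\nu N\rfloor>d_*$. Since $k_J\ge(1-1/D)L-1$ and $\log q/\log\nu=D/(D+1)$,
$$q^{k_J}\ge c'N^{(D-1)/(D+1)}\ge c'N^{1-\delta}$$
for a constant $c'>0$. After padding, $A^{\mathsf T}$ therefore consists of $\mathcal O(1)$ blocks of format $\nu^L\times q^{k_J}$.

By Lemmas 2 and 5, $A^{\mathsf T}$ can be applied to $p_0=PM^L$ vectors with $\mathcal O(p_0N)$ operations. By transposition, so can $A$. As $J=\mathcal O(\log\log N)$, we have $p_0=N^{\mathcal O(1)}$. For $p\ge p_0$, treat the vectors in groups of $p_0$ and pad the last group.

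Each of the $\mathcal O(p_0N)$ coefficients is a constant or a linear form in $A$, and all groups use the same coefficients. They can be computed with $\mathcal O(p_0N^3)$ operations, which is $\mathcal O(pN)$ for $p\ge p_0N^2$. $\square$

In particular, the normalized Bernoulli $\pm1$ matrix with $m=\Theta(\epsilon^{-2}\log\frac p\eta)$ rows, which is a JLE [1], transforms all $p$ points with $\mathcal O(pN)$ operations whenever $p\ge N^C$ and $m\le N^{1-\delta}$. The same holds for Gaussian matrices and for matrices chosen after seeing the data.

## Speeding Up the Transformation of a Single Point

A single vector, reshaped into a tensor, is a large collection of short fibers. This lets us apply Result 1 inside one point. Let $H_n$ be the orthogonal Walsh-Hadamard matrix of order $n$.

**Lemma 6 (Selected Hadamard coefficients).** For every $\delta\in(0,1)$ there is an integer $s$ such that, for $N=h^s$ with $h$ a power of two, any $N^{1-\delta}$ prescribed entries of $H_Nx$ can be computed with $\mathcal O(N)$ operations.

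*Proof.* Alman and Williams [4] proved the following. For every sufficiently small $\alpha>0$ there is $\beta>0$ such that, for large $h$, the matrix $H_h$ is the sum of a matrix of rank at most $h^{1-\beta}$ and a matrix with at most $h^{1+\alpha}$ nonzero entries.

Take $\alpha\le\delta/2$. At most $h^{1-\alpha}$ rows of the sparse matrix have more than $h^{2\alpha}$ nonzero entries, and we move these rows into the other summand. For some $\gamma\in(0,1)$ and all large $h$, this gives
$$H_h=U'U+S,$$
where $U$ has $\lfloor h^{1-\gamma}\rfloor$ rows and each row of $S$ has at most $h^\delta$ nonzero entries. Hence
$$H_N=H_h^{\otimes s}=S^{\otimes s}+\sum_{j=1}^sS^{\otimes(j-1)}\otimes U'U\otimes H_h^{\otimes(s-j)}.$$
Each prescribed entry of $S^{\otimes s}x$ costs at most $N^\delta$ operations.

For the $j$-th summand, first apply $U$ along axis $j$. By Result 1 this costs $\mathcal O(N)$, and it leaves at most $Nh^{-\gamma}$ numbers. Next apply $S$ or $H_h$ along each other axis. Padded with zero columns to width $\lceil h^{1+\gamma}\rceil$, these matrices fall under Result 1 with parameter $\gamma/2$. They cost $\mathcal O(h^\gamma)$ per number, hence $\mathcal O(N)$ per axis.

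Every one of these applications has at least $h^{s-2}$ fibers, which suffices for Result 1 if $s$ is a large constant. Finally, each prescribed entry needs one inner product with a row of $U'$. This costs at most $h\le N^\delta$ operations if $s\ge1/\delta$. $\square$

A matrix has the $(s,\tau)$-RIP if it preserves the squared norm of every $s$-sparse vector up to a factor $1\pm\tau$. We use two known facts.

- **(R)** ([10, Theorem 4.1], see also [12, Theorem 3.4].) Keep each row of $H_n$ independently with probability $\mu/n$ and multiply by $\sqrt{n/\mu}$. The result has the $(s,\tau)$-RIP with probability at least $1-\zeta$ if $\mu\ge C_0s\tau^{-2}\max\{\log^4n,\log\frac1\zeta\}$, where $C_0$ is absolute.
- **(KW)** (Krahmer and Ward [13].) If $\Phi$ has the $(s,\tau/4)$-RIP with $s\ge40\log\frac{4p}\zeta$, then $\Phi$ with independent random column signs is a $(p,\tau,\zeta)$-JLE.

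**Result 2 (Optimal dimension, single point).** Fix $\delta\in(0,1)$ and let $N$ be sufficiently large. Suppose that $\epsilon\in(0,1)$, $\frac1N\le\eta\le\frac12$ and $\epsilon^{-2}\log\frac p\eta\le N^{1-\delta}$. Then there is a $(p,\epsilon,\eta)$-JLE with at most $C_1\epsilon^{-2}\log\frac p\eta$ rows, $C_1$ absolute, every realization of which can be applied to a vector with $\mathcal O(N)$ operations.

*Proof.* Put $k=\lceil\log(100p/\eta)\rceil$ and $m_0=\lceil2500k/\epsilon^2\rceil$. Let $\lambda$ be the largest power of two not exceeding $N^{\delta/30}$, and let $n$ be the smallest power of two with $n\ge\lambda^{10}m_0$. For large $N$ we have $n\lambda^3\le N^{1-\delta/2}$. Also, in dimensions $\mathcal O(N)$, the condition $\mu\ge\lambda s\tau^{-2}$ suffices in (R) for $\zeta=N^{-2}$.

*The construction.* The embedding is $\Psi W\Pi V\Phi$, with the following independent factors.

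- $\Phi$ pads the input to a length $\mathcal O(N)$ allowed by Lemma 6 for $\delta/2$. It then applies random signs and the matrix in (R) with $\mu=n/2$, and pads the output to length $n$.
- $V=\Theta^{\mathsf T}\Theta-I$, where $\Theta$ is the matrix in (R) for $H_n$ and $\mu=n/2$, with random column signs. Thus $V=D_1H_nD_2H_nD_1$ for diagonal sign matrices $D_1,D_2$, so $V$ is orthogonal.
- $\Pi$ is a uniformly random permutation matrix.
- $W$ is block diagonal, with blocks of order $B=\lambda^3$ whose entries are independent Gaussians of mean $0$ and variance $1/B$.
- $\Psi$ keeps each row of $H_n$ with probability $m_0/n$. It is scaled to have unit columns and padded to $2m_0$ rows.

If $\Phi$ selects more than $n$ rows, or if the number selected by $\Psi$ is outside $[m_0/2,2m_0]$, we use the zero matrix. This has probability at most $\eta/10$.

The factor $\Phi$ costs $\mathcal O(N)$ operations by Lemma 6. The others cost $\mathcal O(n\log n+nB)=\mathcal O(N)$.

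By (R) and (KW), $\Phi$ preserves the squared norms of the $p$ points up to $1\pm\epsilon/3$, except with probability $\eta/10+N^{-2}$. As in the composition lemma of [6], we condition on $\Phi$. It remains to show that $\Psi W\Pi V$ does the same on a fixed set $E$ of at most $p$ unit vectors.

*Flattening.* On each coordinate subspace of dimension $k$, choose a $\frac12$-net of the unit sphere. The union of these nets has at most $(5n)^k$ elements $v$. Apply (KW) to $\Theta$ and the vectors $v\pm x$ for $x\in E$, with $\tau^2=\lambda^2k/(4n)$ and $\zeta=\eta/10$. The required order is $s=\mathcal O(k\log N)\le\lambda k/128$. Hence $n/2\ge\lambda s(\tau/4)^{-2}$, and (R) applies.

Polarization gives $|\langle v,Vx\rangle|\le\tau$ for all $v$ and $x$. So, except with probability $\eta/10+N^{-2}$,
$$\text{any $k$ entries of $Vx$ have squared norm at most }4\tau^2=\lambda^2k/n\qquad(x\in E).\tag{5}$$

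*Balancing.* Fix $x\in E$. Call all but the $k$ largest entries of $Vx$, in absolute value, *light*. By (5), their squares are at most $\lambda^2/n$.

The light entries that $\Pi$ sends into $k$ given blocks have expected squared norm at most $kB/n$. By the Chernoff bound for sampling without replacement [11], they exceed $2kB/n$ with probability at most $e^{-k\lambda/3}$. There are at most $n^k$ choices of $k$ blocks. Thus, except with probability $e^{-k}$, fewer than $k$ blocks receive light entries of squared norm above $2B/n$.

Call these blocks *bad*, together with the blocks that contain an entry which is not light. Write $\Pi Vx=y+z$, where $z$ is the part in the bad blocks. Then $z$ is supported on at most $2kB$ coordinates, and (5) gives $\|z\|_2^2\le2\lambda^5k/n\le\epsilon^2/\lambda$.

*The bad part.* Let $s_0=\max\{1,\lfloor m_0/(4\lambda)\rfloor\}\ge m_0/(8\lambda)$. Except with probability $2N^{-2}$, we have $\|W\|\le3$ and $\|\Psi u\|_2^2\le3\|u\|_2^2$ for all $s_0$-sparse $u$. The first is the standard bound for Gaussian matrices. The second follows from (R) with $\tau=\frac12$, or from the unit columns if $s_0=1$.

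The vector $Wz$ is supported on the bad blocks, so it splits into at most $17\lambda^4$ disjoint $s_0$-sparse pieces. Therefore
$$\|\Psi Wz\|_2^2\le3\cdot17\lambda^4\cdot9\cdot2\lambda^5k/n\le\epsilon^2/\lambda .$$

*The good part.* Conditionally on the other factors, $Wy$ has independent centered Gaussian entries of variance at most $2/n$. The matrix $\Psi$ has unit columns and $\|\Psi\|^2\le2n/m_0$. So the covariance $\Sigma$ of $\Psi Wy$ satisfies
$$\operatorname{tr}\Sigma=\|y\|_2^2,\qquad\|\Sigma\|\le4/m_0,\qquad\|\Sigma\|_F^2\le4/m_0.$$
By the Laurent-Massart inequality [15], except with probability $2e^{-k}$,
$$\big|\|\Psi Wy\|_2^2-\|y\|_2^2\big|\le2\|\Sigma\|_F\sqrt k+2\|\Sigma\|k\le\epsilon/10 .$$

Since $\|y\|_2^2=1-\|z\|_2^2$, we obtain
$$\big|\|\Psi W\Pi Vx\|_2^2-1\big|\le\epsilon/10+\mathcal O(\epsilon/\sqrt\lambda)\le\epsilon/3 .$$
The total failure probability is at most $3\eta/10+4N^{-2}+3pe^{-k}\le\eta$. Finally, $(1\pm\epsilon/3)^2$ lies in $[1-\epsilon,1+\epsilon]$. $\square$

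## Discussion

For embedding dimensions up to $N^{1-\delta}$, both results match the size of the input up to a constant factor. On a large data set, the matrix can therefore be chosen for its embedding quality alone. The results have the following limitations.

- The constants, including the exponent $C(\delta)$, are enormous, and we make no practical claim.
- We count exact arithmetic operations. We do not bound the time needed to build the wiring, or to prepare the circuit for a sampled embedding in Result 2. We also do not analyze rounding errors.
- The proof needs $\delta>0$, because the rank bound of Lemma 1 is useful only for $\nu\gg q$.

In particular, we do not settle the endpoint $m=\Theta(N)$, which for fixed $\epsilon$ corresponds to $p=\exp(\Theta(N))$. It would also be interesting to know how slowly $N/m$ may grow while $\mathcal O(N)$ operations per point still suffice.
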